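# Sharp Separation Rates for Symmetric Neural Networks on Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation-invariant network that averages over its input set defines a function on probability measures. Zweig and Bruna sorted these networks into three spaces $\mathcal S_3\subset\mathcal S_2\subset\mathcal S_1$, according to which layers are trained. They proved lower bounds for approximating each space by a ball of radius $\delta$ in the next smaller one. We determine both rates on the sphere $\mathbb S^d$, for every first-layer activation $\mathrm{ReLU}^\alpha$. Between $\mathcal S_2$ and $\mathcal S_3$, where the known lower bound was $d^{-2}\delta^{-5/d}$, the optimal rate is logarithmic: $(\log\delta)^{-3/2-(2\alpha+1)/(2d)}$. The lower bound holds for every bounded kernel, and one distribution of frozen weights attains it. Between $\mathcal S_1$ and $\mathcal S_2$ the rate is $[d(\delta^{2/d}-1)]^{-\alpha}$ for $\delta\ge d^\alpha$, with constants independent of the dimension. We also prove both separations in $L_2$, for large sets of independent uniform points.

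## 1 Introduction

Freezing a layer at its random initialization makes a network easier to analyze, at some cost in approximation power. In a set architecture such as DeepSets [ZKR+17], one may freeze the layer applied to individual points, and then also the layer applied after pooling. It is natural to ask what each step costs.

Zweig and Bruna [ZB21] formalized this question through three spaces of infinitely wide networks on measures. All layers are trained in $\mathcal S_1$, the first is frozen in $\mathcal S_2$, and the first two are frozen in $\mathcal S_3$. Their main result, Theorem 4.1, concerns inputs on $\mathbb S^d$, a squared ReLU in the first layer, and particular distributions of frozen weights. It provides $f_1$ and $f_2$ in the unit balls of $\mathcal S_1$ and $\mathcal S_2$ with

$$\inf_{\|f\|_{\mathcal S_3}\le\delta}\|f-f_2\|_\infty\gtrsim d^{-2}\delta^{-5/d},\qquad \inf_{\|f\|_{\mathcal S_2}\le\delta}\|f-f_1\|_\infty\gtrsim d^{-11}-d^{-d/3}\delta. \tag{1}$$

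The second bound is printed there with an absolute value, and is informative when the difference is positive. No matching upper bounds are given. The authors point out the reliance on the squared ReLU and on the uniform norm.

In this work we find the exact order of both separations, and the two differ in kind. In fixed dimension, freezing the first layer raises the norm needed for accuracy $\varepsilon$ to a power of $1/\varepsilon$. Freezing the second raises it to the exponential of such a power.

**Summary of Contributions:** We prove a logarithmic lower bound for approximating $\mathcal S_2$ by any bounded kernel, and a matching upper bound inside $\mathcal S_3$. We find the rate of approximation of $\mathcal S_1$ by $\mathcal S_2$ jointly in the radius and the dimension. Finally, we separate the three spaces in $L_2$ on random sets. All results hold for every positive integer power of the ReLU.

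**Related Work.** For vector inputs, the gap between trained and frozen features is studied in [Bac17, YS19, KMS20, EW21, WL22]. In fixed dimension that gap is polynomial, which is why the reduction to [Bac17] behind the first bound in (1) yields a power of $\delta$. The later paper [ZB22] treats a different question, the gap between singleton and pairwise architectures. We know of no earlier improvement of (1).

Logarithmic lower bounds are known for large classes of Lipschitz or smooth functionals [MH97, LS23], and we borrow from that literature the idea of embedding a cube in the input space. Our hard functions, in contrast, are single neurons. In the other direction, a polynomial kernel approximates a ReLU neuron at the dimension-free rate $1/\log\delta$ [GKKT17]. Our upper bound is faster, and it uses only the features available in $\mathcal S_3$.

Several tools come from elsewhere. The kernel lower bound uses Sherstov's pattern matrix method [She11], with a dual polynomial modeled on the one of Bun and Thaler for majority [BT13]. It also uses the eigenvalue bound for widths that [WL22] traces to Ismagilov. The upper bound uses a needlet-type expansion [NPW06] built on spherical designs [BRV13], the link between Cauchy weights and exponential kernels [RR07], and extrapolation in the manner of Richardson. Testing $\mathcal S_2$ on the two halves of a signed measure is an idea of [ZB21].

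**Roadmap:** Section 2 defines the spaces. Section 3 states the sharp uniform rates, and Section 4 the results on random sets. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

We use the spherical, infinite-width setting in which (1) is proved. Fix integers $d\ge2$ and $\alpha\ge1$. Let $\kappa$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and identify a finite set with its empirical measure in $\mathcal P(\mathbb S^d)$. With $\sigma(t)=\max(t,0)$ and $\langle\phi,\mu\rangle=\int\phi\,d\mu$, the neurons of the two hidden layers are

$$g_w(x)=\sigma(\langle w,x\rangle)^\alpha\quad(w\in\mathbb S^d),\qquad \sigma_\phi(\mu)=\sigma(\langle\phi,\mu\rangle).$$

Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $\alpha$. A subscript $d$ allows dependence on the dimension too. Throughout,

$$s=\frac{d+2\alpha+1}{2},\qquad \beta=1+\frac sd=\frac32+\frac{2\alpha+1}{2d}.$$

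### 2.2 Neural Functional Spaces

Test functions carry the norms of [Bac17]:

$$\gamma_1(\phi)=\inf\Big\{\|\nu\|_{\rm TV}:\phi=\int g_w\,\nu(dw)\Big\},\qquad \gamma_2(\phi)=\inf\Big\{\|p\|_{L_2(\kappa)}:\phi=\int g_w\,p(w)\kappa(dw)\Big\}.$$

Write $\mathcal F_i$ for the corresponding spaces and $\mathcal A_i$ for their unit balls. Given a probability measure $\tau$ on $\mathcal A_2$, the norms of [ZB21] are

$$\|f\|_{\mathcal S_i}=\inf\Big\{\|\chi\|_{\rm TV}:f=\int_{\mathcal A_i}\sigma_\phi\,\chi(d\phi)\Big\}\quad(i=1,2),$$

$$\|f\|_{\mathcal S_3}=\inf\Big\{\|q\|_{L_2(\tau)}:f=\int_{\mathcal A_2}\sigma_\phi\,q(\phi)\tau(d\phi)\Big\}.$$

We measure the separations by

$$\mathcal E_{i,i+1}(\delta)=\sup_{\|f^*\|_{\mathcal S_i}\le1}\ \inf_{\|f\|_{\mathcal S_{i+1}}\le\delta}\|f-f^*\|_\infty .$$

Functions in $\mathcal A_2\subset\mathcal A_1$ are bounded by $1$ and $\alpha$-Lipschitz, so both sets are totally bounded in the uniform norm. Discretizing the integrals gives the following reduction to neurons.

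> **(R)** For $i=1,2$, each function in the unit ball of $\mathcal S_i$ is a uniform limit of convex combinations of functions $\pm\sigma_\phi$ with $\phi\in\mathcal A_i$. Each $\phi\in\mathcal A_1$ is a uniform limit of convex combinations of functions $\pm g_w$.

Call a reproducing kernel Hilbert space (RKHS) on $\mathcal P(\mathbb S^d)$ *normalized* if its kernel satisfies $K(\mu,\mu)\le1$. For every $\tau$, the space $\mathcal S_3$ is a normalized RKHS, with kernel $\int\sigma_\phi(\mu)\sigma_\phi(\mu')\tau(d\phi)$.

## 3 Approximation and Function Class Separation

### 3.1 Freezing the second layer

Our main result is the following.

**Theorem 3.1.**

*(a) Let $\mathcal H$ be any normalized RKHS, let $\delta\ge1$, and put $L=\log(2d\delta)$. There is $\phi\in\mathcal A_2$ such that*

$$\inf_{\|f\|_{\mathcal H}\le\delta}\|f-\sigma_\phi\|_\infty\gtrsim d^{-\alpha-1/4}L^{-\beta}.$$

*This holds even if the error is measured only on sets of one size $N\asymp L$.*

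*(b) There is a base measure $\tau$, depending only on $d$ and $\alpha$, such that for all $\delta\ge2$,*

$$\mathcal E_{2,3}(\delta)\asymp_d(\log\delta)^{-\beta}.$$

With the best frozen weights, accuracy $\varepsilon$ therefore costs norm $\exp(\Theta_d(\varepsilon^{-1/\beta}))$, and no bounded kernel does better. The first bound in (1) only forces a norm of order $\varepsilon^{-d/5}$.

The exponent has two sources. A test function of unit norm can take essentially arbitrary signs, with amplitude $n^{-s/d}$, at $n$ points. Moving one point of an $n$-point set then changes the pooled value by $n^{-1-s/d}$, and a kernel needs norm $e^{cn}$ to resolve the ReLU at that scale. For the upper bound, we add Cauchy noise to the target test function, so that its law has a controlled density with respect to a fixed one. We then extrapolate to zero noise.

Part (a) also applies to any $m$-dimensional linear space of functions, with unrestricted coefficients and $\delta=2m$. Indeed, on the finitely many inputs used in the proof, take an Auerbach basis $(e_i)$ for the uniform norm. The kernel $\frac1m\sum_ie_i\otimes e_i$ is normalized, and every function of the space with error at most $1$ has norm at most $2m$. So the number of frozen features must be exponential as well.

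The next statement gives one target that is hard at every radius, and a better dependence on $d$ at moderate radii.

**Proposition 3.2.** *Let $\mathcal H$ be a normalized RKHS, and let $L=\log(2d\delta)$.*

*(a) There is $f_2$ with $\|f_2\|_{\mathcal S_2}\le1$ such that, for all $\delta\ge1$,*

$$\inf_{\|f\|_{\mathcal H}\le\delta}\|f-f_2\|_\infty\gtrsim d^{-\alpha-1/4}L^{-\beta}(\log 2L)^{-3}.$$

*(b) If $L\le cd^2$, then Theorem 3.1(a) also holds with the lower bound $d^{-\alpha/2}L^{-1}\min(1,\sqrt{d/L})$.*

For $\alpha=2$, Theorem 3.1(a) and Proposition 3.2(b) together imply $\mathcal E_{2,3}(\delta)\gtrsim d^{-2}\delta^{-5/d}$ for all $d$, all $\delta\ge1$ and all $\tau$ (Appendix A.4). Thus nothing is lost against (1) in high dimension.

### 3.2 Freezing the first layer

Fix $w\in\mathbb S^d$ and let $f_1(\mu)=\sigma_{g_w}(\mu)=\langle g_w,\mu\rangle$, so that $\|f_1\|_{\mathcal S_1}\le1$.

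**Theorem 3.3.** *For all $d\ge2$ and $\delta\ge d^\alpha$,*

$$\mathcal E_{1,2}(\delta)\asymp\inf_{\|f\|_{\mathcal S_2}\le\delta}\|f-f_1\|_\infty\asymp\big[d(\delta^{2/d}-1)\big]^{-\alpha}.$$

*The lower bound holds for all $\delta\ge2$. If $\gamma_2$ is defined using any other probability measure in place of $\kappa$, the lower bound holds for some $w$ depending on that measure and on $\delta$.*

The rate is $(\log\delta)^{-\alpha}$ up to $\delta=e^d$, and $d^{-\alpha}\delta^{-2\alpha/d}$ afterwards. For $\alpha=2$, the second bound in (1) is at most $d^{-11}$, and it is positive only for $\delta<d^{d/3-11}$. On that range Theorem 3.3 gives at least $cd^{-10/3}$, and it remains sharp at every larger radius.

## 4 Separation on Random Sets

Let $\mu_N$ be the empirical measure of $N$ independent points drawn from $\kappa$. Networks of bounded norm fluctuate on the scale $N^{-1/2}$ under this distribution, so we use the normalization

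$$\|f\|_{2,N}=\big(N\,\mathbb E f(\mu_N)^2\big)^{1/2}.$$

**Theorem 4.1.** *Let $\delta\ge2$.*

*(a) Put $\varepsilon=d^{-\alpha-1/4}\delta^{-(2\alpha+1)/d}$. For all $N\ge C\delta^2/\varepsilon^2$,*

$$\inf_{\|f\|_{\mathcal S_2}\le\delta}\|f-f_1\|_{2,N}\gtrsim\varepsilon .$$

*If $\delta\ge C^d$, the reverse inequality holds for every $N$.*

*(b) For all $N\ge N_0(d,\alpha,\delta)$ and every $\tau$, there is $\phi\in\mathcal A_2$ with*

$$\inf_{\|f\|_{\mathcal S_3}\le\delta}\|f-\sigma_\phi\|_{2,N}\gtrsim_d(\log\delta)^{-\beta+1/4}.$$

The contrast between a polynomial and a logarithmic rate thus persists for uniformly sampled sets.

## 5 Conclusion

We have found the order of both uniform separations in the hierarchy $\mathcal S_3\subset\mathcal S_2\subset\mathcal S_1$. The first layer acts on a finite-dimensional space, and freezing it has a polynomial cost in the accuracy. The second acts on measures, and freezing it has an exponential cost, already on $\mathbb S^2$.

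Some questions remain. The upper bound in Theorem 3.1(b) does not track the dependence on $d$. Theorem 4.1 requires large sets, and we do not prove that its part (b) is sharp. As in [ZB21], our results do not address training by gradient descent.

## Appendix A. Omitted Proofs

### A.1 Spherical Harmonics and Kernel Norms

We use standard facts from [EF14] and [Bac17, Appendix D]. The harmonics of degree $l$ have dimension $N(d,l)$, which lies between $\binom{l+d-1}{l}$ and twice that number. The polynomials of degree at most $k$ on the sphere have dimension $D_k\le2\binom{k+d}{d}$. Let $P_l$ be the Legendre polynomial for $\mathbb S^d$, with $P_l(1)=1$. Then

$$g_w=\sum_l\lambda_lN(d,l)P_l(\langle w,\cdot\rangle),\qquad \lambda_l=\frac{\Gamma(\alpha+1)\,\Gamma(\frac{d+1}2)}{2^{\alpha+1}\,\Gamma(1+\frac{\alpha-l}2)\,\Gamma(\frac{l+\alpha+d+1}2)}. \tag{2}$$

For real $\alpha>l$, this follows from Rodrigues' formula, $l$ integrations by parts and a beta integral. It extends to all $\alpha>0$ by analytic continuation.

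Thus $\lambda_l\ne0$ exactly when $l\in E:=\{l\ge0:\ l\le\alpha\text{ or }l-\alpha\text{ is odd}\}$, and for such $l$,

$$\frac{\lambda_{l+2}}{\lambda_l}=\frac{\alpha-l}{l+\alpha+d+1}. \tag{3}$$

The space $\mathcal F_2$ is an RKHS of functions whose harmonic components $\phi_l$ vanish for $l\notin E$. Its norm is given by $\gamma_2(\phi)^2=\sum_{l\in E}\lambda_l^{-2}\|\phi_l\|_2^2$.

For $l\in E$, the reflection formula gives

$$|\lambda_l|\asymp\frac{\Gamma(\frac{d+1}2)\Gamma(\frac{l+1}2)}{\Gamma(\frac{l+d}2)}\big((l+1)(l+d)\big)^{-(\alpha+1)/2}.$$

Since $\Gamma(x/2)^2\asymp2^{-x}x^{-1/2}\Gamma(x)$ for $x\ge1$, we obtain, for $l\in E$ and $k\ge1$,

$$\theta_l:=\lambda_l^2N(d,l)\asymp\frac{\sqrt d}{(l+1)^{\alpha+3/2}(l+d)^{\alpha+1/2}},\qquad \Theta_k:=\sum_{l>k}\theta_l\asymp\frac{\sqrt d}{(k(k+d))^{\alpha+1/2}}. \tag{4}$$

In particular, $|\lambda_l|\asymp_d(l+1)^{-s}$ on $E$. Formulas (2)–(4) also hold for $d=1$.

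### A.2 Proof of Theorem 3.1(a)

We construct a functional on the Boolean cube that detects a ReLU and is exponentially small on the unit ball of $\mathcal H$. We then place the cube inside $\mathcal P(\mathbb S^d)$. Write $y_S=\prod_{i\in S}y_i$.

**Lemma A.1.** *For each $r\ge1$ there is $\psi:\{\pm1\}^{4r}\to\mathbb R$ such that*

$$\sum_y|\psi(y)|\le1,\qquad \sum_y\psi(y)\,\sigma\Big(\sum_iy_i\Big)\ge\frac1{10},\qquad \hat\psi(S):=\sum_y\psi(y)y_S=0\ \text{ for }|S|\le2r+1.$$

*Proof.* Let $t_0=1$ and $t_i=2i$ for $1\le i\le r$. The Lagrange weights for evaluating at $0$ from the nodes $t_i^2$ are $\ell_i=\prod_{j\ne i}t_j^2/(t_j^2-t_i^2)$. Wallis' product gives $|\ell_0|\le\pi/2$. For $i\ge1$,

$$|\ell_i|=\frac1{4i^2-1}\cdot\frac{2(r!)^2}{(r-i)!(r+i)!}\le\frac2{4i^2-1},$$

and these bounds sum to at most $1$. Hence the signed measure

$$m=\frac14\Big(\sum_{i=0}^r\ell_i\frac{\delta_{t_i}+\delta_{-t_i}}2-\delta_0\Big)$$

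has total variation at most $1$. It annihilates odd functions by symmetry, and even polynomials of degree at most $2r$ by interpolation.

For $v>0$, let $Q$ be the polynomial of degree at most $r$ that interpolates $u\mapsto u/(u+v^2)$ at the nodes $t_i^2$. Comparing zeros and the value at $u=-v^2$ shows that

$$(u+v^2)Q(u)-u=v^2\prod_i\frac{t_i^2-u}{t_i^2+v^2}.$$

As $\sum_it_i^{-2}<3/2$, we get $Q(0)=\prod_i(1+v^2/t_i^2)^{-1}\ge e^{-3v^2/2}$. The identity $|t|=\frac2\pi\int_0^\infty\frac{t^2}{t^2+v^2}dv$ now yields

$$\int|t|\,dm\ge\frac1{2\pi}\int_0^\infty e^{-3v^2/2}dv>\frac1{10}.$$

Define $\psi$ by spreading the mass $m(\{t\})$ evenly over the slice $\sum_iy_i=2t$. The average of $y_S$ on this slice is a polynomial in $t$ of degree at most $|S|$, and $\sigma(2t)=t+|t|$. All three claims follow. ∎

**Lemma A.2.** *Suppose that probability measures $\mu_z$, for $z\in\{\pm1\}^{8r}$, and test functions $v_1,\dots,v_{8r}$ satisfy $\langle v_i,\mu_z\rangle=z_i$ and $\gamma_2(v_i)\le B$. For every normalized RKHS $\mathcal H$ there are $\phi\in\mathcal A_2$ and a linear functional $W$ with*

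$$|W(f)|\le\max_z|f(\mu_z)|,\qquad \|W\|_{\mathcal H^*}\le2^{-r},\qquad W(\sigma_\phi)\ge\frac1{40B\sqrt r}.$$

*Consequently, every $f$ with $\|f\|_{\mathcal H}\le\delta$ satisfies*

$$\max_z|f(\mu_z)-\sigma_\phi(\mu_z)|\ge\frac1{40B\sqrt r}-\delta2^{-r}. \tag{5}$$

*Proof.* Index the coordinates by $\{1,\dots,4r\}\times\{0,1\}$. Draw $b\in\{0,1\}^{4r}$ and $\epsilon\in\{\pm1\}^{4r}$ uniformly and independently. Set

$$y_i(z)=\epsilon_iz_{i,b_i},\qquad \phi=\frac1{4B\sqrt r}\sum_i\epsilon_iv_{i,b_i},\qquad W(f)=2^{-4r}\sum_z\psi(y(z))f(\mu_z).$$

Each $y$ has $2^{4r}$ preimages $z$, so Lemma A.1 gives the first and third inequalities. Also $\mathbb E\gamma_2(\phi)^2\le1/4$.

Let $\hat K(T)=2^{-8r}\sum_zz_TK(\mu_z,\cdot)\in\mathcal H$. Parseval's identity gives $\sum_T\|\hat K(T)\|^2\le1$. The functional $W$ is represented in $\mathcal H$ by

$$\sum_S\hat\psi(S)\,\epsilon_S\,\hat K(S_b),\qquad S_b=\{(i,b_i):i\in S\}.$$

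Averaging its squared norm over $\epsilon$ removes the cross terms. A given $T$ has the form $S_b$ with probability at most $2^{-|T|}$, and $|\hat\psi|\le1$. Therefore

$$\mathbb E\|W\|_{\mathcal H^*}^2\le\sum_{|T|\ge2r+2}2^{-|T|}\|\hat K(T)\|^2\le2^{-2r-2}.$$

By Markov's inequality, both $\gamma_2(\phi)\le1$ and $\|W\|_{\mathcal H^*}\le2^{-r}$ hold with probability at least $1/2$. ∎

**Lemma A.3.** *For each $n\ge1$ there are $x_1,\dots,x_n\in\mathbb S^d$ and $u_1,\dots,u_n\in\mathcal F_2$ with $u_i(x_j)=\mathbf 1_{i=j}$ and $\gamma_2(u_i)\lesssim d^{\alpha+1/4}n^{(2\alpha+1)/(2d)}$.*

*Proof.* Let $e_x\in\mathcal F_2$ represent evaluation at $x$. The operator $\int e_x\otimes e_x\,\kappa(dx)$ has eigenvalues $\lambda_l^2$ with multiplicities $N(d,l)$. If $V$ is a subspace of dimension at most $n$, then $\int\operatorname{dist}(e_x,V)^2\kappa(dx)$ is at least the trace minus the $n$ largest eigenvalues.

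Let $k$ be the least integer with $k\ge dn^{1/d}$ and $k-\alpha$ odd. By (3), $|\lambda_l|$ decreases along $l\equiv k\pmod2$. The degrees $l\le k$ of this parity have total multiplicity $\binom{k+d}d\ge n$. So for every such $V$,

$$\max_x\operatorname{dist}(e_x,V)^2\ge\Lambda:=\sum_{l>k,\ l\equiv k}\theta_l\gtrsim d^{-2\alpha-1/2}n^{-(2\alpha+1)/d}.$$

Choose $x_1,\dots,x_n$ to maximize the Gram determinant of the vectors $e_{x_i}$. The maximum exists by compactness, and is positive by the last display. Let $h_i$ be the component of $e_{x_i}$ orthogonal to the other $n-1$ vectors. The determinant is $\gamma_2(h_i)^2$ times a factor that does not involve $x_i$, so maximality gives $\gamma_2(h_i)^2\ge\Lambda$. Take $u_i=h_i/\gamma_2(h_i)^2$. ∎

To prove the theorem, apply Lemma A.3 with $16r$ points, labeled $x_{i,\pm}$ for $1\le i\le8r$. Put

$$\mu_z=\frac1{8r}\sum_i\delta_{x_{i,z_i}},\qquad v_i=8r(u_{i,+}-u_{i,-}).$$

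Then $\langle v_i,\mu_z\rangle=z_i$, and Lemma A.2 applies with

$$\frac1{40B\sqrt r}\ge\eta_r:=c\,d^{-\alpha-1/4}r^{-\beta}. \tag{6}$$

Since $\beta\le\alpha+2$, the choice $r=\lceil CL\rceil$ with $C$ large gives $\delta2^{-r}\le\eta_r/2$. Now apply (5). ∎

### A.3 Proof of Theorem 3.1(b)

The lower bound is part (a), so we prove the upper bound. In this subsection all constants may depend on $d$ and $\alpha$.

For $\phi\in\mathcal A_2$, let $\phi^{(0)}$ be the sum of its components of degree at most $1$. For $j\ge1$, let $\phi^{(j)}$ be the sum of those with degree in $(2^{j-1},2^j]$.

**Lemma A.4.** *There are an integer $A$ and functions $\psi_{j,i}\in\mathcal F_2$, for $j\ge0$ and $1\le i\le M_j=A2^{jd}$, such that*

$$\sup_x\sum_i|\psi_{j,i}(x)|\le C,\qquad \gamma_2(\psi_{j,i})\le C2^{js}.$$

*Moreover, every $\phi\in\mathcal A_2$ has expansions $\phi^{(j)}=\sum_ia_{j,i}\psi_{j,i}$ with $M_j^{-1}\sum_ia_{j,i}^2\le C2^{-2js}$.*

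*Proof.* By [BRV13, Theorem 1], for each $M\ge C_dt^d$ there are $M$ points of $\mathbb S^d$ whose average integrates all polynomials of degree at most $t$ exactly. Put $k=2^j$, and take such points $\xi_1,\dots,\xi_{M_j}$ for $t=4k$.

Let $R_k$ be the $L_2(\kappa)$ reproducing kernel of the polynomials of degree at most $k$, so that $R_k(x,x)=D_k$. Set $V(x,y)=R_k(x,y)R_{2k}(x,y)/D_k$. Applying $R_{2k}$ to the polynomial $\phi^{(j)}R_k(x,\cdot)$ and using exactness gives

$$\phi^{(j)}(x)=\frac1{M_j}\sum_i\phi^{(j)}(\xi_i)V(x,\xi_i). \tag{7}$$

By Cauchy–Schwarz and exactness again,

$$\frac1{M_j}\sum_i|V(x,\xi_i)|\le\sqrt{D_{2k}/D_k}\le C.$$

The orthogonal projection onto the degrees in $E$ is

$$\Pi h(x)=\tfrac12\big(h(x)-(-1)^\alpha h(-x)\big)+\sum_{l\le\alpha,\ l\equiv\alpha\ (\mathrm{mod}\ 2)}h_l(x).$$

Thus $\Pi h(x)$ is the integral of $h$ against a measure of total variation at most $C$. Define $\psi_{j,i}=\Pi V(\cdot,\xi_i)/M_j$. The first bound follows. The second holds because $\psi_{j,i}$ is bounded by $C$ and has degree at most $3k$.

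Applying $\Pi$ to (7) gives the expansion, with $a_{j,i}=\phi^{(j)}(\xi_i)$. Finally, $M_j^{-1}\sum_ia_{j,i}^2=\|\phi^{(j)}\|_2^2\le C2^{-2js}$. ∎

**The base measure.** For $J\ge1$ put $n=2^{Jd}$ and $J'=(d+1)J$. With independent standard Cauchy variables $\zeta_{j,i}$, define

$$b_j=\frac{2^{-Js}}{(1+|j-J|)^2},\qquad Z=\sum_{j\le J'}\sum_ib_j\zeta_{j,i}\psi_{j,i}.$$

Independently draw $k$ uniformly from $\{n,\dots,4n\}$ and $m$ uniformly from $\{0,1,2\}$. Constants belong to $\mathcal F_2$, and so does $\Phi=\frac knZ-m$. Let $\tau_J$ be the law of $\bar\Phi=\Phi/\max(1,\gamma_2(\Phi))\in\mathcal A_2$, and set

$$\tau=\sum_{J\ge1}2^{-J}\tau_J.$$

Fix $\phi\in\mathcal A_2$ and $J\ge1$. We will construct $f$ with

$$\|f-\sigma_\phi\|_\infty\le Cn^{-\beta},\qquad \|f\|_{\mathcal S_3}\le e^{Cn}. \tag{8}$$

By (R), this gives $\mathcal E_{2,3}(e^{Cn})\le Cn^{-\beta}$. The theorem then follows by taking the largest $J$ with $e^{Cn}\le\delta$, or $f=0$ if there is no such $J$.

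**Step 1: truncation.** Let $\tilde\phi=\sum_{j\le J'}\phi^{(j)}$, which lies in $\mathcal A_2$. Cauchy–Schwarz, the addition formula and (4) give

$$\|\phi-\tilde\phi\|_\infty\le\Theta_{2^{J'}}^{1/2}\le C2^{-J'(\alpha+1/2)}\le Cn^{-\beta},$$

because $(d+1)(\alpha+\frac12)\ge d+s$.

Let $T(u)=\sum_{m=0}^2c_m\sigma(u-m)$ with $(c_0,c_1,c_2)=(1,-2,1)$. This tent function takes values in $[0,1]$ and equals $\sigma$ on $[-1,1]$. Its Fourier transform satisfies $\frac1{2\pi}\int|\hat T|=1$ and $|\hat T(\omega)|\le4/\omega^2$.

**Step 2: extrapolation.** By stability of the Cauchy law, $\mathbb Ee^{\mathrm i\omega\langle Z,\mu\rangle}=e^{-|\omega|\rho(\mu)}$, where

$$\rho(\mu)=\sum_{j\le J'}b_j\sum_i|\langle\psi_{j,i},\mu\rangle|\le Cn^{-s/d}.$$

The inequality holds for every probability measure $\mu$, by Lemma A.4. Consider the polynomial

$$p(y)=\sum_{l=n}^{4n}\binom{4n}ly^l(1-y)^{4n-l}=\sum_{k=n}^{4n}p_ky^k.$$

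It satisfies $\sum_k|p_k|\le3^{4n}$ and maps $[0,1]$ into $[0,1]$. Hoeffding's inequality gives $1-p(y)\le e^{-n/2}$ for $y\in[\frac12,1]$. Define

$$F(\mu)=\sum_kp_k\,\mathbb E\,T\big(\langle\tilde\phi+\tfrac knZ,\mu\rangle\big)=\frac1{2\pi}\int\hat T(\omega)\,e^{\mathrm i\omega\langle\tilde\phi,\mu\rangle}\,p\big(e^{-|\omega|\rho(\mu)/n}\big)\,d\omega.$$

Replacing $p$ by $1$ in the integral gives $\sigma_{\tilde\phi}(\mu)$. Splitting the integral at $|\omega|\rho(\mu)=n\log2$, we obtain

$$|F(\mu)-\sigma_{\tilde\phi}(\mu)|\le e^{-n/2}+\frac{2\rho(\mu)}n\le Cn^{-\beta}.$$

**Step 3: change of measure.** Adding $\tilde\phi$ to $\frac knZ$ amounts to shifting $\zeta_{j,i}$ by $\Delta_{j,i}=na_{j,i}/(kb_j)$. Hence

$$F(\mu)=\sum_kp_k\,\mathbb E\big[\Lambda_k\,T(\langle\tfrac knZ,\mu\rangle)\big],\qquad \Lambda_k=\prod_{j,i}\frac{1+\zeta_{j,i}^2}{1+(\zeta_{j,i}-\Delta_{j,i})^2}.$$

The second moment of a single factor is

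$$\frac1\pi\int\frac{1+(y+\Delta)^2}{(1+y^2)^2}\,dy=1+\frac{\Delta^2}2.$$

Use $k\ge n$, Lemma A.4, and concavity of the logarithm within each level $j$. This gives

$$\log\mathbb E\Lambda_k^2\le\sum_jM_j\log\big(1+C2^{-2js}b_j^{-2}\big)\le An\sum_{h\in\mathbb Z}2^{hd}\log\big(1+C2^{-2hs}(1+|h|)^4\big)\le Cn.$$

The series converges at $-\infty$ because the logarithm grows linearly in $|h|$. It converges at $+\infty$ because $2s>d$.

**Step 4: the norm.** Let $G$ be the event that $|\zeta_{j,i}|\le e^{Bn}$ for all $j,i$. There are at most $Cn^{d+1}$ variables, so $\mathbb P(G^c)\le Cn^{d+1}e^{-Bn}$. Define $f$ by inserting $\mathbf 1_G$ into the expectations of Step 3. For a large enough constant $B$, Cauchy–Schwarz gives

$$\|f-F\|_\infty\le3^{4n}e^{Cn}\,\mathbb P(G^c)^{1/2}\le e^{-n}.$$

With Steps 1 and 2, this proves the error bound in (8).

By homogeneity of $\sigma$, and with $k,m$ random as in the definition of $\tau_J$,

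$$f=\mathbb E[X\sigma_{\bar\Phi}],\qquad X=3(3n+1)\,p_k\,c_m\,\Lambda_k\,\mathbf 1_G\max(1,\gamma_2(\Phi)).$$

On $G$, Lemma A.4 gives $\gamma_2(\Phi)\le e^{Cn}$, so $\mathbb EX^2\le e^{Cn}$. Let $q(\bar\Phi)=\mathbb E[X\mid\bar\Phi]$. Then $f$ is represented by the density $q\cdot d\tau_J/d\tau$ with respect to $\tau$. Since $d\tau_J/d\tau\le2^J$, we conclude that $\|f\|_{\mathcal S_3}^2\le2^J\,\mathbb EX^2\le e^{Cn}$. This proves (8). ∎

### A.4 Proof of Proposition 3.2

**(a)** For each $j\ge1$, let $\phi^j$ and $W_j$ be given by Lemma A.2 and (6) with $r=2^j$. Put $w_j=j^{-3/2}/3$, so that $\sum_jw_j<1$. With independent $U_j$ uniform on $[-1,1]$, set

$$f_2=\sum_jw_jU_j\sigma_{\phi^j}.$$

Then $\|f_2\|_{\mathcal S_2}\le1$. Conditioning on all variables except $U_j$ gives $\mathbb P(|W_j(f_2)|<w_j^2\eta_{2^j})\le w_j$. So some realization satisfies $|W_j(f_2)|\ge w_j^2\eta_{2^j}$ for all $j$. For this realization and any $f$ with $\|f\|_{\mathcal H}\le\delta$,

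$$\|f-f_2\|_\infty\ge w_j^2\eta_{2^j}-\delta2^{-2^j}.$$

Take the least $j$ with $2^j\ge CL$, where $C$ is large enough that the second term is at most half the first.

**(b)** Suppose $8r\le\lfloor d/2\rfloor^2$. Put $p=\min(8r,\lfloor d/2\rfloor)$ and $m=\lceil8r/p\rceil$, so that $m+p\le d$. Write points as $x=(u,y,x')$ with $u\in\mathbb R^m$ and $y\in\mathbb R^p$.

Arrange $z\in\{\pm1\}^{8r}$ in an $m\times p$ array with rows $z_i$, padding with ones. With $e_i$ the standard basis of $\mathbb R^m$, let $\mu_z$ be the empirical measure of the $m$ unit vectors $(e_i,z_i/\sqrt p,0)/\sqrt2$.

The functions $v_{ij}(x)=2m\sqrt p\,u_iy_j$ satisfy $\langle v_{ij},\mu_z\rangle=z_{ij}$. The product $u_iy_j$ is a harmonic of degree $2$ with $L_2$ norm $\asymp1/d$. Also $2\in E$, and $|\lambda_2|\asymp d^{-1-\alpha/2}$ by (4). So Lemma A.2 applies with $B\lesssim d^{\alpha/2}r/\sqrt p$. For $r=\lceil CL\rceil$, inequality (5) gives an error $\gtrsim d^{-\alpha/2}\sqrt p\,r^{-3/2}$. This choice of $r$ is allowed when $L\le cd^2$. Repeating each point $p$ times gives inputs of size $\asymp L$. ∎

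**Comparison with (1).** Let $\alpha=2$ and $y=L/d$, so that $\delta^{-5/d}\asymp e^{-5y}$. If $L\le cd^2$, part (b) gives an error $\gtrsim d^{-2}(1+y)^{-3/2}$. Otherwise $d\lesssim y$ and $L\lesssim y^2$, and Theorem 3.1(a) gives an error $\gtrsim d^{-9/4}L^{-11/4}\gtrsim y^{-8}$. Both quantities are $\gtrsim d^{-2}e^{-5y}$.

### A.5 Proof of Theorem 3.3

Write $\sigma(t)^\alpha=c_0+2\sum_{l\ge1}c_lT_l(t)$ in Chebyshev polynomials. The $c_l$ are the coefficients (2) for $d=1$. They vanish off $E$, and $|c_l|\asymp(l+1)^{-\alpha-1}$ on $E$. The first lemma is the dual form of a classical estimate of Bernstein.

**Lemma A.5.** *For each $k\ge1$ there is a signed measure $m$ on $[-\frac12,\frac12]$ with total variation $1$ that annihilates polynomials of degree at most $k$ and satisfies $\int\sigma^\alpha dm\gtrsim k^{-\alpha}$.*

*Proof.* We may assume $k>\alpha$. On continuous $2\pi$-periodic functions, consider the functional

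$$h\mapsto\sum_{|l-2k|<k}\Big(1-\frac{|l-2k|}k\Big)\mathrm i^l\,\hat h(l).$$

It integrates $h$ against a shifted and modulated Fejér kernel, so its norm is at most $1$. It vanishes on trigonometric polynomials of degree at most $k$. For $h=\sigma(\cos\cdot)^\alpha$, all nonzero terms have the same argument by (3), so the sum has modulus $\gtrsim k^{-\alpha}$.

Hence $\sigma^\alpha$ is at uniform distance $\gtrsim k^{-\alpha}$ from the polynomials of degree at most $k$ on $[-1,1]$. By homogeneity the same holds on $[-\frac12,\frac12]$. The Hahn–Banach theorem provides $m$. ∎

**Lemma A.6.** *For $|t|\le\frac12$, we have $|P_l(t)|\le(1+\frac{3l}{4d})^{-(d-1)/2}$.*

*Proof.* Laplace's formula states that $P_l(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,u_1)^l$, with $u$ uniform on $\mathbb S^{d-1}$. Thus $|P_l(t)|\le\mathbb E\exp(-\frac{3l}8(1-u_1^2))$.

Write $u=G/|G|$ with $G$ standard Gaussian in $\mathbb R^d$. The variable $|G|^2/d$ has mean $1$ and is independent of $u$. By Jensen's inequality, the last expectation is at most

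$$\mathbb E\exp\Big(-\frac{3l}{8d}(G_2^2+\dots+G_d^2)\Big)=\Big(1+\frac{3l}{4d}\Big)^{-(d-1)/2}.\qquad∎$$

**Lower bound.** Write $m=\frac12(m^+-m^-)$ with probability measures $m^\pm$. Define $\mu_w^\pm$ by drawing $t\sim m^\pm$, and then $x$ uniformly from $\{\langle w,x\rangle=t\}$. Let $\nu_w=\frac12(\mu_w^+-\mu_w^-)$, so that $\langle g_w,\nu_w\rangle\gtrsim k^{-\alpha}$.

A harmonic $Y$ of degree $l$ has average $P_l(t)Y(w)$ on $\{\langle w,x\rangle=t\}$. So for every $v\in\mathbb S^d$,

$$\int\langle g_v,\nu_w\rangle^2\kappa(dw)=\sum_{l>k}\theta_l\Big(\int P_l\,dm\Big)^2\le\Theta_k\Big(1+\frac{3k}{4d}\Big)^{-(d-1)}\lesssim k^{-2\alpha}\Big(1+\frac{3k}{4d}\Big)^{-d}. \tag{9}$$

The last step uses $\Theta_k\lesssim k^{-2\alpha}d/(k+d)$, which follows from (4) and $k+d\le2kd$.

Let $\kappa'$ be the measure that defines $\gamma_2$. By Fubini's theorem, there is $w$ for which $\int\langle g_v,\nu_w\rangle^2\kappa'(dv)$ obeys the bound (9). If $\kappa'=\kappa$, every $w$ does, by rotation invariance. By Cauchy–Schwarz, $\langle\phi,\nu_w\rangle^2$ obeys the same bound for all $\phi\in\mathcal A_2$.

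Since $\sigma$ is $1$-Lipschitz, any $f$ with $\|f\|_{\mathcal S_2}\le\delta$ satisfies $|f(\mu_w^+)-f(\mu_w^-)|\le2\delta\sup_{\phi\in\mathcal A_2}|\langle\phi,\nu_w\rangle|$. Comparing $f$ and $f_1$ at these two measures gives

$$\|f-f_1\|_\infty\ge k^{-\alpha}\Big(c-C\delta\big(1+\tfrac{3k}{4d}\big)^{-d/2}\Big).$$

Take $A=\max(1,2C/c)$ and $k=\lceil\frac43d((A\delta)^{2/d}-1)\rceil$. The error is then at least $ck^{-\alpha}/2$. Finally,

$$d\big((A\delta)^{2/d}-1\big)\le A\,d(\delta^{2/d}-1)+2A,\qquad d(\delta^{2/d}-1)\ge2\log2,$$

so $k\lesssim d(\delta^{2/d}-1)$.

**Upper bound.** By (R) and the Lipschitz property of $\sigma$, it suffices to approximate each $g_w$ uniformly by a test function $h$ with $\gamma_2(h)\le\delta$. Let $p_k$ be the Chebyshev partial sum of degree $k$, and let $h=p_k(\langle w,\cdot\rangle)$. The angle between $w$ and a uniform point has density $O(\sqrt d)$, so

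$$\|h-g_w\|_\infty\lesssim k^{-\alpha},\qquad \|h-g_w\|_2^2\lesssim\sqrt d\,k^{-2\alpha-1}.$$

If $l\in E$ and $l\ge2$, then $l-2\in E$. Hence all harmonics of $h$ have degrees in $E$. We bound $\gamma_2(h)$ in two ways.

First, the absolute values of the monomial coefficients of $p_k$ sum to $O(3^k)$. By the three-term recurrence, $t^j$ is a convex combination of $P_j,P_{j-2},\dots$. For $l\le k$ in $E$, we have $\gamma_2(P_l(\langle w,\cdot\rangle))=\theta_l^{-1/2}\lesssim d^{\alpha/2}k^{\alpha+1}$. Therefore

$$\gamma_2(h)\lesssim d^{\alpha/2}4^k. \tag{10}$$

Second, let $k\ge d$. The projection of $g_w$ onto degrees at most $k$ has squared $\gamma_2$ norm at most $D_k$. Comparing $h$ with this projection and using (4),

$$\gamma_2(h)^2\lesssim D_k+\|h-g_w\|_2^2\max_{l\le k,\ l\in E}\lambda_l^{-2}\lesssim D_k+kN(d,k)\lesssim d\,(2ek/d)^d.$$

Hence $\gamma_2(h)\le(C_1k/d)^{d/2}$ for some constant $C_1$.

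If $\delta^{2/d}\ge C_1$, take $k=\lfloor d\delta^{2/d}/C_1\rfloor\ge d$. The error is $\lesssim(d\delta^{2/d})^{-\alpha}$, as required.

Otherwise $d(\delta^{2/d}-1)\asymp\log\delta$. Since $d^{\alpha/2}\le\sqrt\delta$, inequality (10) allows $k\gtrsim\log\delta$ once $\delta$ exceeds a constant. Below that constant, the approximant $0$ suffices. ∎

### A.6 Proof of Theorem 4.1

**(a)** Define $\mathcal Jf(x)=N\,\mathbb E[f(\mu_N)\mid x_1=x]$. Centered functions of distinct sample points are orthogonal, so Bessel's inequality gives

$$\|f\|_{2,N}^2\ge\operatorname{Var}_\kappa(\mathcal Jf). \tag{11}$$

The function $\mathcal Jf_1$ is $g_w$ plus a constant. We show that $\mathcal J\sigma_\phi$ is nearly an affine function of $\phi$.

Let $\phi\in\mathcal A_2$ and $Z=\sum_{i\ge2}\phi(x_i)$, and put $\Psi(t)=\mathbb E\sigma(t+Z)$. Then $\mathcal J\sigma_\phi=\Psi\circ\phi$, and $\Psi'(t)=\mathbb P(Z>-t)$ almost everywhere. Let $Y=\phi(x_1)$, let $m$ be a median of $Y$, and write $Q(X,h)=\sup_a\mathbb P(a\le X\le a+h)$.

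The Kolmogorov–Rogozin inequality [Rog61] states that, for an absolute constant $C$,

$$Q(Z,h)\le C\big((N-1)(1-Q(Y,h))\big)^{-1/2}.$$

An interval of length $h$ either misses $m$ or lies in $[m-h,m+h]$. So $1-Q(Y,h)\ge\frac12\mathbb P(|Y-m|>h)$. With $p=\mathbb P(Z>-m)\in[0,1]$, we have

$$|\Psi(Y)-\Psi(m)-p(Y-m)|\le\int_0^2\mathbf 1_{|Y-m|>h}\,Q(Z,h)\,dh.$$

By Minkowski's inequality, the $L_2$ norm of the right side is at most

$$\int_0^2\mathbb P(|Y-m|>h)^{1/2}Q(Z,h)\,dh\lesssim N^{-1/2}.$$

By (R), if $\|f\|_{\mathcal S_2}\le\delta$, then $\mathcal Jf$ is within $C\delta/\sqrt N$ of $\delta\mathcal A_2+\mathbb R$ in $L_2(\kappa)$. Apply (11) to $f-f_1$ and project onto degrees above $k$:

$$\|f-f_1\|_{2,N}\ge\sqrt{\Theta_k}-\delta\max_{l>k}|\lambda_l|-C\delta/\sqrt N.$$

For $l>k\ge d$, (4) gives $\lambda_l^2\lesssim\Theta_k/(kN(d,k))\le\Theta_k(d/k)^d$. Take $k=\lceil d(A\delta)^{2/d}\rceil$ with a large constant $A$. The first two terms together are then at least $\frac12\sqrt{\Theta_k}\asymp\varepsilon$. The assumption on $N$ absorbs the third.

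For the reverse inequality, let $h$ be the projection of $g_w$ onto degrees at most $k$, and let $f=\sigma_h-\sigma_{-h}=\langle h,\cdot\rangle$. Then $\|f\|_{\mathcal S_2}\le2\sqrt{D_k}$ and $\|f-f_1\|_{2,N}^2=\Theta_k$. When $\delta\ge C^d$, we can choose $k\ge d$ with $k\asymp d\delta^{2/d}$ and $2\sqrt{D_k}\le\delta$.

**(b)** We use a near-orthogonality argument of the kind in [YS19, KMS20]. Let $n$ be large, and take $n$ orthonormal harmonics $Y_1,\dots,Y_n$ of the lowest possible degrees in $E\setminus\{0\}$. These degrees are $O_d(n^{1/d})$. So there is $\lambda\asymp_dn^{-s/d}$ such that $\phi_a=\lambda\sum_ia_iY_i\in\mathcal A_2$ for every unit vector $a$. With $G_N=\sqrt N(\langle Y_i,\mu_N\rangle)_{i\le n}$,

$$\sqrt N\,\sigma_{\phi_a}(\mu_N)=\lambda\,\sigma(\langle a,G_N\rangle).$$

Choose $M=\lfloor e^{n/16}\rfloor$ unit vectors with pairwise inner products at most $\frac12$ in absolute value. Normalized random sign vectors work with positive probability, by Hoeffding's inequality.

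Let $u$ be the part of the Hermite expansion of $\sigma$ in degrees at least $n$. For $l\ge2$, the normalized Hermite coefficient of $\sigma$ is $\hat\sigma_l=\mathrm{He}_{l-2}(0)/\sqrt{2\pi\,l!}$. It vanishes for odd $l$, and $\hat\sigma_l^2\asymp l^{-5/2}$ for even $l$. Hence $v^2:=\sum_{l\ge n}\hat\sigma_l^2\asymp n^{-3/2}$.

For each chosen vector, put $U_a=u(\langle a,G_N\rangle)$. As $N\to\infty$, the vector $G_N$ converges in law to a standard Gaussian, and each of its moments stays bounded. Since $u$ is continuous with polynomial growth,

$$\operatorname{Cov}(U_a,U_b)\to\sum_{l\ge n}\hat\sigma_l^2\langle a,b\rangle^l,\qquad \operatorname{Cov}\big(U_a,\sigma(\langle a,G_N\rangle)\big)\to v^2.$$

The limiting covariance matrix has norm at most $(1+M2^{-n})v^2\le2v^2$. So for $N\ge N_0(d,\alpha,n)$, the covariance matrix of the $U_a$ has norm at most $3v^2$, and each covariance on the right is at least $v^2/2$.

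For every $\phi\in\mathcal A_2$, the variable $\sqrt N\sigma_\phi(\mu_N)$ has variance at most $\operatorname{Var}_\kappa\phi\le1$. Therefore

$$\sum_a\operatorname{Cov}\big(U_a,\sqrt N\sigma_\phi(\mu_N)\big)^2\le3v^2.$$

Integrate over $\phi\sim\tau$, and choose $a$ whose term is at most $3v^2/M$. By Cauchy–Schwarz, $|\operatorname{Cov}(U_a,\sqrt Nf(\mu_N))|\le\delta v\sqrt{3/M}$ whenever $\|f\|_{\mathcal S_3}\le\delta$. It follows that

$$\sqrt3\,v\,\|f-\sigma_{\phi_a}\|_{2,N}\ge\tfrac12\lambda v^2-\delta v\sqrt{3/M}.$$

For $n=\lceil C_d\log\delta\rceil$ with $C_d$ large, the last term is at most $\lambda v^2/4$. The error is thus $\gtrsim\lambda v\asymp_dn^{-s/d-3/4}=n^{-\beta+1/4}$. ∎
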